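\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}

\title{A Complexity Threshold at One Half for\\Balanced Market Share with a Fixed Display Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller randomizes over assortments of at most $K$ out of $n$ products. Market share is balanced if every product that sells at all sells at least $\alpha$ times as much as the best seller. For multinomial-logit demand, Deng, Li, and Liu proved that maximizing revenue is NP-hard at $\alpha=1$ and $K=2$, and gave an FPTAS. We determine when their scheme can be improved to an exact pseudo-polynomial algorithm. Fix $K\ge2$ and a rational $\alpha$, and let $M$ bound the numerators and denominators of the data. First, assuming $\FPT\ne\Wone$, an exact algorithm polynomial in $n$ and $M$ exists if and only if $\alpha\le1/2$. Second, for $1/2<\alpha<1$ the problem is solvable in time $2^{O(\log^2(nM))}$, and the exponent $2$ is optimal under the Satisfiability Hypothesis. Third, for every $\alpha$ the decision problem is NP-complete with binary data, and it becomes strongly NP-complete when $K$ is part of the input. Our structural results also speed up the FPTAS. Up to logarithmic factors, its dependence on the accuracy drops to $1/\varepsilon$ on all instances, and to $1/\sqrt\varepsilon$ for fixed $K$ and fixed $\alpha\le1/2$.
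\end{abstract}

\section{Introduction}\label{sec:intro}

A seller with a large catalog and little display space must decide which products each customer sees. In the multinomial-logit (MNL) model, each product $i\in N=[n]$ has a revenue $r_i>0$ and an attractiveness $v_i>0$. Drawing the displayed set $S$ from a distribution $q$ gives the market shares and revenue
\[
 x_i=\sum_{S\ni i}q_S\frac{v_i}{1+\sum_{j\in S}v_j},\qquad R(q)=\sum_ir_ix_i.
\]
The \emph{balanced market share} (BMS) constraint of El Housni, Feng, and Topaloglu~\cite{EFT} asks that
\[
 x_i=0\quad\text{or}\quad x_i\ge\alpha\max_jx_j\qquad(i\in N),
\]
for a parameter $\alpha\in(0,1]$. Without a display limit, they maximize revenue in polynomial time.

Deng, Li, and Liu~\cite{DLL} require in addition that every displayed set have at most $K$ products. They prove NP-completeness for $\alpha=1$ and $K=2$ by a reduction from Subset Sum, and they give a fully polynomial-time approximation scheme (FPTAS). Their reduction relies on all positive shares being exactly equal, so it leaves the complexity open for every $\alpha<1$. It also leaves open whether approximation is needed when the data have moderate precision. Ordinary knapsack dynamic programming does not settle this, because the display limit involves the reciprocals $1/v_i$, whose common denominator can be exponentially large even for small data.

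We answer both questions. Let $L$ be the binary input length, let $M$ be the largest numerator or denominator in the data, and let
\[
 \Delta=\frac{\max_iv_i}{\min_iv_i}\le M^2
\]
be the \emph{spread} of attractiveness. An algorithm is \emph{pseudo-polynomial} if its time is polynomial in $n$ and $M$. The decision problem asks whether a given revenue target is attainable. We use the \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH} in the following form: for no $\delta>0$ can 3-SAT with $m$ clauses be decided in time $2^{O(m^{1-\delta})}$.

Our main lower bound applies as soon as $\alpha$ exceeds one half.

\begin{theorem}[Lower bound above one half]\label{thm:lower}
Fix a rational $\alpha\in(1/2,1]$ and an integer $K\ge2$.
\begin{enumerate}[label=(\alph*),nosep]
\item Unless $\FPT=\Wone$, the decision problem has no pseudo-polynomial algorithm.
\item Under SH, it cannot be solved in time $2^{O(\log^{2-\delta}(nM))}$ for any $\delta>0$.
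\end{enumerate}
\end{theorem}

Both the threshold $1/2$ and the exponent $2$ are sharp.

\begin{theorem}[Matching exact algorithms]\label{thm:exact}
Fix a rational $\alpha\in(0,1)$ and an integer $K$. An optimal policy can be computed
\begin{enumerate}[label=(\alph*),nosep]
\item in time $\Delta\cdot L^{O(1)}$ if $\alpha\le1/2$, and
\item in time $n^{O(1+\log\Delta)}L^{O(1)}\le2^{O(\log^2(nM))}$ for every such $\alpha$.
\end{enumerate}
The hidden constants depend on $\alpha$ and $K$.
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, part (a) needs both a dependence on $\Delta$ and a fixed $K$, however weak the balance requirement is.

\begin{theorem}[Hardness at every balance level]\label{thm:np}
Fix a rational $\alpha\in(0,1]$. The decision problem is NP-complete
\begin{enumerate}[label=(\alph*),nosep]
\item for every fixed $K\ge2$, with binary data, and
\item when $K$ is part of the input, even with $M\le n^{O(1)}$ and $\Delta=2/\alpha$.
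\end{enumerate}
\end{theorem}

The structure behind Theorem~\ref{thm:exact} also improves the FPTAS of~\cite{DLL}, whose grids and dynamic program together cost a factor of order $\varepsilon^{-4}$ for fixed $\alpha<1$.

\begin{theorem}[Faster approximation]\label{thm:fptas}
For arbitrary $\alpha$ and $K$ and every $\varepsilon\in(0,1)$, an exactly feasible policy with revenue at least $(1-\varepsilon)$ times the optimum can be computed in time $\varepsilon^{-1}(L+\log(1/\varepsilon))^{O(1)}$. For fixed $K$ and fixed $\alpha\le1/2$, the factor $\varepsilon^{-1}$ can be replaced by $\varepsilon^{-1/2}$.
\end{theorem}

The threshold comes from comparing one product with two. Normalize the largest share to $1$. One active product then sells at most $1$, while two sell at least $2\alpha$ together. When $2\alpha>1$, we use this gap to force the choice of exactly one product from an arbitrarily long list, at the cost of only a constant factor in the spread. An instance with polynomially bounded data can therefore hold logarithmically many lists of polynomial length. Fractions with coprime denominators let these lists encode a formula with about $\log^2n$ clauses.

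When $2\alpha\le1$ the gap closes. An exchange argument shows that a suitable optimal solution is determined, up to polynomially many guesses, by a chain of products sold at their minimum levels. Each member of the chain uses more display capacity than all its possible predecessors combined. A choice among many predecessors must therefore be paid for by a proportional increase in the spread, and the number of chains is linear in $\Delta$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the formulation. Sections~\ref{sec:lower}, \ref{sec:exact}, and~\ref{sec:fptas} prove Theorems~\ref{thm:lower}, \ref{thm:exact}, and~\ref{thm:fptas}, respectively. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:np} proves Theorem~\ref{thm:np}.

\section{Related work}\label{sec:related}

The closest work is that of Deng, Li, and Liu~\cite{DLL}. We use their sales-space formulation and their linear program for a prescribed support. Our reductions also borrow their idea of an anchor product that controls the scale of sales. For $\alpha<1$ we place anchors at both ends of the balance band.

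Wojtczak~\cite{Wojtczak} used prime denominators to prove that Subset Sum with rational numbers is strongly NP-complete. The reduction in~\cite{DLL} does not use integrality, so these two results already give strong NP-completeness at $\alpha=1$ and $K=2$. By Theorem~\ref{thm:exact}, this does not extend to any fixed $\alpha<1$ and fixed $K$ unless NP has quasi-polynomial algorithms. Lemma~\ref{lem:network} adapts Wojtczak's encoding, and our use of it for Clique follows the standard Grid Tiling reduction~\cite{Cygan}.

Knapsack constraints with semi-continuous variables are studied polyhedrally by de Farias and Zhao~\cite{FZ}. The case in which value equals mass is the interval subset sum problem~\cite{KSZ}. That problem is known to be easy when every upper endpoint is at least twice the lower one~\cite{DLD}, essentially because of the filling fact~\eqref{eq:fill} below. With unequal densities hardness persists in this range, and our contribution is to bound the number of supports that must be examined.

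We avoid the Exponential Time Hypothesis and its strong fixed-width form in view of their recently reported refutation. See~\cite{ETHdead,AfterETH} for a discussion of the hypotheses that remain, including SH and $\FPT\ne\Wone$.

\section{Model and optimization problem}\label{sec:model}

The data $r_i$, $v_i$, and $\alpha$ are positive rationals, and $K\in[n]$. Let $\OPT$ be the largest revenue of a BMS policy on assortments of size at most $K$. The decision problem asks whether $\OPT\ge H$ for a rational $H>0$. The \emph{height} of a rational is the larger absolute value of its numerator and denominator in lowest terms. Thus $M$ is the largest height among the data, including $H$ when it is given.

We use two results of~\cite{DLL}. By their Theorem~1, $\OPT$ is the maximum of
\[
 F(w)=\frac{\sum_ir_iw_i}{1+\sum_iw_i}
\]
over the \emph{feasible} vectors $w$, namely those with
\begin{equation}\label{eq:feasible}
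 0\le w_i\le v_i,\qquad Z:=\sum_i\frac{w_i}{v_i}\le K,\qquad w_i=0\ \text{ or }\ w_i\ge\alpha\max_jw_j.
\end{equation}
A feasible rational $w$ can be converted in polynomial time into a policy with revenue $F(w)$ on $O(n)$ assortments. Product $i$ is \emph{active} if $w_i>0$. By their Proposition~4, the best vector with a prescribed active set is found by a linear program of polynomial size. In particular, the decision problem is in NP.

In our reductions we specify the $v_i$, a target $H$, and a linear form $P(w)=\sum_ip_iw_i$, and then set $r_i=H+p_i$. This gives
\begin{equation}\label{eq:linear}
 H-F(w)=\frac{H-P(w)}{1+\sum_iw_i}.
\end{equation}

\section{A lower bound above one half}\label{sec:lower}

For nonempty finite sets $A_1,\ldots,A_k$ of rationals in $[-1,1]$, put
\[
 \mu=\min\{|a_1+\cdots+a_k|:a_j\in A_j\}.
\]
We first reduce the question whether $\mu=0$ to BMS, increasing heights by a factor that does not depend on the sizes of the sets. We then encode Clique and 3-SAT by a few sets of small height.

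\subsection{Balance forces one choice per list}

\begin{lemma}[Selection gadget]\label{lem:gadget}
Fix $\alpha\in(1/2,1]$ and $K\ge2$. From sets $A_1,\ldots,A_k$ whose elements have height at most $M_0$, one can construct in polynomial time an instance and a target $H$ with $n=K+\sum_j|A_j|$ and $M\le2^{O(k)}M_0$ such that $\OPT=H$ if $\mu=0$, and in all cases
\[
 \OPT\le\bigl(1-2^{-O(k)}\min\{1,\mu\}\bigr)H.
\]
\end{lemma}

\begin{proof}
Put $B=\lceil20/(2\alpha-1)\rceil$, $G=4(k+1)$, and
\[
 s_j=B^{-j}\quad(j\in[k]),\qquad s_0=1-\sum_{j=1}^ks_j\ge\frac12,\qquad \eta=\frac{s_k^2}{2K(k+1)B}.
\]
Create $K-1$ \emph{floor anchors} with $v=\alpha$. Group $0$ consists of one \emph{ceiling anchor} with $1/v=s_0$. For $j\in[k]$, group $j$ has a product $(j,a)$ with $1/v=s_j+\eta a$ for each $a\in A_j$.

Let $W_j$ be the sum of $w$ over group $j$, and let $Z_*$ be the floor anchors' contribution to $Z$. Define
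\[
 P=Z+GZ_*+\sum_{j=0}^k(k+1-j)s_jW_j,\qquad
 H=K+G(K-1)+\sum_{j=0}^k(k+1-j)s_j.
\]
The revenues are positive, and the bounds on $n$ and $M$ hold.

Suppose that $\sum_ja_j=0$. Set $w=\alpha$ on the floor anchors, $w=1$ on the ceiling anchor and on each $(j,a_j)$, and $w=0$ elsewhere. This vector is feasible, with $Z=K$ and $P=H$.

It remains to prove that every feasible $w$ satisfies
\begin{equation}\label{eq:gap}
 H-P\ge\frac\eta2\min\{1,\mu\}.
\end{equation}
The lemma then follows from~\eqref{eq:linear}, since $H=O(k)$ and $\sum_iw_i\le K\max_iv_i\le2K/s_k$.

Products in group $j$ have $1/v\ge s_j/2$, so $\sum_{j=0}^ks_jW_j\le2K$. If no floor anchor is active, this gives $P\le K+2K(k+1)\le H-1$.

Assume from now on that a floor anchor is active. Balance then implies $w_i\le1$ for all $i$. Define
\[
 D_{-1}=K-1-Z_*\ge0,\qquad D_j=D_{j-1}+s_j(1-W_j)\quad(0\le j\le k),\qquad E=\sum_{j\ge1}\sum_{a\in A_j}a\,w_{j,a}.
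\]
Expanding these definitions gives
\begin{equation}\label{eq:deficits}
 D_k=K-Z+\eta E,\qquad H-P=(K-Z)+(G-k-1)D_{-1}+\sum_{j=0}^kD_j.
\end{equation}

\emph{Case 1: no group has two active products.} Then $W_j\le1$ for all $j$, so all $D_j$ are nonnegative. For $j\ge1$, let $(j,a_j)$ be the active product of group $j$, or any product of that group if none is active. We have
\[
 \mu\le|E|+\sum_{j\ge1}(1-W_j)\le|E|+D_k/s_k.
\]
Since $\eta\le s_k$, \eqref{eq:deficits} yields $\eta\mu\le(K-Z)+2D_k\le2(H-P)$.

\emph{Case 2: group $j\ge1$ is the first with at least two active products.} Then $0\le D_0\le\cdots\le D_{j-1}$, and $1-W_0\le D_0/s_0\le2D_{j-1}$. Comparing the two active products with the ceiling anchor gives
\[
 W_j\ge2\alpha W_0\ge1+\frac{20}B-4D_{j-1}.
\]
This is the step that needs $\alpha>1/2$. Put $e=s_k/((k+1)B)$. From $|E|\le2K/s_k$ and~\eqref{eq:deficits} we obtain $D_k\ge-e$. Hence, for $i\ge1$,
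\[
 D_i\ge D_k-\sum_{h>i}s_h\ge-e-\frac{2s_i}B.
\]
In particular $\sum_{i\ge j}D_i\ge-5s_j/B$. Using $e\le s_j/B$ and $4s_j\le1$, we also obtain
\[
 D_{j-1}=D_j+s_j(W_j-1)\ge\frac{17s_j}B-D_{j-1}.
\]
Thus $D_{j-1}\ge8s_j/B$, and \eqref{eq:deficits} gives $H-P\ge3s_j/B\ge\eta$. This proves~\eqref{eq:gap}.
\end{proof}

\subsection{Hard lists of small height}

An \emph{agreement network} is a simple graph in which every edge $e$ has a length $h_e\ge1$ and every node has a nonempty table. An entry of the table assigns an $h_e$-bit string to each incident edge $e$. The network is \emph{satisfiable} if one entry per node can be chosen so that the two ends of every edge agree.

\begin{lemma}[Fractional encoding]\label{lem:network}
Consider a network with $k$ nodes, each incident with at most $g$ edges of total length at most $h$. In time polynomial in its size, one can construct sets $A_1,\ldots,A_k\subseteq[-1,1]$, no larger than the tables and of height at most $2^h(2k)^{O(g)}$, such that $\mu=0$ exactly when the network is satisfiable.
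\end{lemma}

\begin{proof}
Orient the edges and assign them distinct primes $p_e\le(2k)^{O(1)}$. Let $q_e$ be the least power of $p_e$ that is at least $2^{h_e}$, so that $q_e\le p_e2^{h_e}$. Read each string as an integer $x_e\in[0,2^{h_e})$. Encode a table entry by $g^{-1}\sum_e\pm x_e/q_e$, using the plus sign on outgoing edges. The height bound follows.

A choice of entries sums to $g^{-1}\sum_e(x_e-x'_e)/q_e$, where $x_e$ and $x'_e$ come from the two ends of $e$. If this sum vanishes, clearing denominators and using coprimality shows that $q_e$ divides $x_e-x'_e$ for every $e$. Hence $x_e=x'_e$. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), take a graph on vertex set $V$ with at least one edge, and a clique size $\kappa\ge2$. The network is a $\kappa\times\kappa$ grid. Node $(i,j)$ lists the pairs $(x,y)\in V^2$ that are equal if $i=j$ and adjacent if $i\ne j$. It sends $x$ along its row and $y$ along its column. The network is satisfiable exactly when the graph has a $\kappa$-clique.

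Here $k=\kappa^2$, $g=4$, and $h=4\lceil\log_2|V|\rceil$. Lemmas~\ref{lem:gadget} and~\ref{lem:network} give an equivalent BMS instance with $nM\le2^{O(\kappa^2)}|V|^{O(1)}$. A pseudo-polynomial algorithm would therefore place the $\Wone$-complete Clique problem in $\FPT$.

For (b), take a 3-CNF formula with $m$ clauses and put $b=\lceil m^{1/4}\rceil$. Distribute the clauses over a $b\times b$ array of \emph{cells}, at most $b^2$ per cell. Give each occurrence of a variable its own bit, and join consecutive occurrences of the same variable by a \emph{wire}. There are at most $3b^4$ wires. A cell contains at most $6b^2$ wire ends, and a row of cells at most $6b^3$.

For each unordered pair of rows, possibly equal, split the wires between them into \emph{bundles} of exactly $b^2$ wires and at most one smaller bundle. There are at most $4b^2$ bundles. A row meets at most $6b$ full bundles and $b$ smaller ones, and a bundle meets at most $2b$ cells.

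The nodes of the network are the cells and the bundles. A cell and a bundle that meet are joined by an edge with one bit for each wire end they share. The table of a cell lists the assignments to its bits that satisfy its clauses. The table of a bundle lists the assignments that give both ends of each of its wires the same value. This network is satisfiable exactly when the formula is. It has
\[
 k\le5b^2,\qquad g=7b,\qquad h=6b^2,
\]
and its tables have at most $2^{3b^2}$ entries. In time $2^{O(\sqrt m)}$, the two lemmas produce an equivalent instance with $nM\le2^{O(\sqrt m)}$. An algorithm as in (b), where we may assume $\delta\le1$, would decide the formula in time $2^{O(m^{1-\delta/2})}$.
\end{proof}

\section{Exact optimization needs few supports}\label{sec:exact}

We now prove the matching upper bounds. The first step removes the unknown scale of sales without discretizing it. The second lists the supports that can be optimal in the resulting knapsack problem.

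\subsection{The balance scale is one more knapsack item}

A \emph{knapsack instance} has a capacity $C\ge0$ and items with bounds $0\le\ell_i\le u_i$ and densities $c_i$. A \emph{solution} chooses $y_i\in\{0\}\cup[\ell_i,u_i]$ for each item. Its mass is $\sum_iy_i$ and its value is $\sum_ic_iy_i$. It is feasible if its mass is at most $C$. An item is \emph{divisible} if $\ell_i=0$ and \emph{lumpy} otherwise. The instance is \emph{regular} if every lumpy item has $\ell_i=\alpha u_i$.

To \emph{commit} an item with $\ell_i\le C$ is to pack $\ell_i$ units of it in advance. We reduce the capacity and any target value accordingly, and replace the item by a divisible one with upper bound $u_i-\ell_i$.

\begin{lemma}[Eliminating the scale]\label{lem:scale}
Given $H>0$, one can construct in polynomial time a list of knapsack instances, each with a target value, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
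\item If $\OPT\ge H$, some instance has a feasible solution that reaches its target.
\item For any $\xi\ge0$, a solution of mass at most $(1+\xi)C$ that reaches the target yields, in polynomial time, a feasible $w$ with $F(w)\ge H/(1+2\xi)$.
\item Each instance has at most $n+1$ items and $C\le Kn/\min_iv_i$, and its positive lower bounds have the form $\alpha/v_i$.
\end{enumerate}
For fixed $\alpha$ and $K$, the instances can be taken to be regular.
\end{lemma}

\begin{proof}
Put $d_i=1/v_i$ and $c_i=(r_i-H)v_i$, and number the products so that $c_1\ge\cdots\ge c_n$. Consider pairs $(y,\sigma)$ with $\sigma>0$ and
\begin{equation}\label{eq:system}
 y_i\in\{0\}\cup[\alpha d_i,d_i],\qquad y_i\le\sigma,\qquad\sum_{i\in N}y_i\le K\sigma.
\end{equation}
Each pair gives a feasible vector $w_i=v_iy_i/\sigma$. Every nonzero feasible $w$ arises in this way, with $\sigma=1/\max_iw_i$. Moreover, $F(w)\ge H$ exactly when
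\[
 \Phi:=\sum_{i\in N}c_iy_i-H\sigma\ge0.
\]
If $\Phi\ge0$, then $y\ne0$ and so $\sigma\ge\alpha\min_id_i$. A value of $\sigma$ above $n\max_id_i$ can be lowered to that number, which increases $\Phi$. We therefore restrict $\sigma$ to $J=[\alpha\min_id_i,\,n\max_id_i]$. The \emph{breakpoints} are the ends of $J$, the powers of two in $J$, and all numbers $\alpha d_i$ and $d_i$.

\emph{Construction.} Choose breakpoints $\sigma_1\le\sigma_2$ that are equal or consecutive, so that $\sigma_2\le2\sigma_1$. Choose also an initial segment $Q$, with $|Q|<K$, of
\[
 I=\{i:\alpha d_i\le\sigma_1,\ \sigma_2\le d_i\}.
\]
Put $K'=K-|Q|$ and $H'=H-\sum_{i\in Q}c_i$. The instance has capacity $K'\sigma_2$ and target $H'\sigma_2$. Each product $i\notin Q$ with $\alpha d_i\le\sigma_1$ gives an item with bounds $\alpha d_i$ and $\min\{d_i,\sigma_1\}$ and density $c_i$. An additional divisible item $0$ has upper bound $K'(\sigma_2-\sigma_1)$ and density $H'/K'$. There are polynomially many choices, and (iii) holds.

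Given a solution, set $\sigma=\sigma_2-y_0/K'$, set $y_i=\sigma$ on $Q$, and set $y_i=0$ for the other products without an item. The first two conditions of~\eqref{eq:system} hold, and
\begin{equation}\label{eq:dictionary}
 \sum_{i\in N}y_i-K\sigma=\text{mass}-C,\qquad\Phi=\text{value}-\text{target}.
\end{equation}
Since $C\le2K\sigma$, a solution as in (ii) gives a vector $w$ with $F(w)\ge H$ and $Z\le(1+2\xi)K$. Dividing $w$ by $1+2\xi$ proves (ii).

\emph{Proof of (i).} Take a pair satisfying~\eqref{eq:system}, with $\sigma\in J$, that maximizes $\Phi$ and, subject to this, has lexicographically largest $y$. Then $\Phi\ge0$. If $\sigma$ is a breakpoint, use $\sigma_1=\sigma_2=\sigma$ and $Q=\emptyset$.

Otherwise let $\sigma_1<\sigma<\sigma_2$ be the neighboring breakpoints, and let $Q=\{i:y_i=\sigma\}$. Every active product has $\alpha d_i\le\sigma_1$, and every product with $y_i>\sigma_1$ lies in $I$. The choice of $(y,\sigma)$ excludes the following three situations.
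\begin{itemize}[nosep]
\item If $|Q|=K$, then $y$ vanishes outside $Q$, and we could multiply $(y,\sigma)$ by $\sigma_2/\sigma$.
\item If $i\in I\setminus Q$ precedes $j\in Q$, we could exchange $y_i$ and $y_j$ when $y_i=0$, and move a little mass from $j$ to $i$ when $y_i>0$.
\item If $\sigma_1<y_i<\sigma$, add $\theta$ to $\sigma$ and to each coordinate in $Q$, and add $K'\theta$ to $y_i$. This preserves~\eqref{eq:system} for small $\theta$ of either sign. The affine function $\Phi$ is therefore constant in $\theta$, and a positive $\theta$ would increase $y$ lexicographically.
\end{itemize}
Thus $Q$ is one of our choices, and $y_i\le\sigma_1$ outside $Q$. Now (i) follows from~\eqref{eq:dictionary}.

\emph{Regularity.} A lumpy item with $\ell_i\ne\alpha u_i$ has $\ell_i>\alpha\sigma_1\ge\alpha C/(2K)$. A feasible solution uses at most $2K/\alpha$ such items. For each set of at most that many whose lower bounds fit within $C$, commit its members and delete the other such items. This preserves (i)--(iii), and the list stays polynomial for fixed $\alpha$ and $K$.
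\end{proof}

\subsection{Counting the candidate supports}

In a knapsack instance, delete the items with $c_i\le0$ or $u_i=0$, and number the rest $1,\ldots,m$ by nonincreasing density. Call the lexicographically largest optimal solution \emph{canonical}. It admits no \emph{transfer}, by which we mean a change to another feasible solution that adds mass to some items and takes the same mass from later items or from unused capacity. A transfer would increase the solution lexicographically without lowering its value.

For a set $A$ of items, let $V_A(x)$ be the best value at capacity $x$ when $y_i\in[\ell_i,u_i]$ on $A$ and $y_i=0$ elsewhere. It is computed by packing the lower bounds and then filling greedily. On its domain $x\ge\sum_{i\in A}\ell_i$, the function $V_A$ has at most $m+1$ linear pieces, with slopes in $\{c_1,\ldots,c_m,0\}$. To solve the instance, it thus suffices to list a family of sets that contains the canonical support.

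The next lemma does this for a whole range of capacities, which will be useful in Section~\ref{sec:fptas}.

\begin{lemma}[Few supports for $\alpha\le1/2$]\label{lem:few}
Let $\alpha\le1/2$. Consider a regular instance in which all lumpy items have $\ell_i\ge\lambda>0$, and let $0\le\omega\le C$. In time $(1+C/\lambda)(1+\omega/\lambda)$ times a polynomial in the input length, one can list a family containing the canonical support for every capacity in $[C-\omega,C]$.
\end{lemma}

\begin{proof}
We use the following fact for $x>0$:
\begin{equation}\label{eq:fill}
 \text{numbers in $[0,2x]$ with total at least $x$ have a subcollection with total in $[x,2x]$.}
\end{equation}
Indeed, take one number that is at least $x$ if there is one, and otherwise add numbers until the total reaches $x$.

Let $y$ be canonical for a capacity $C'\in[C-\omega,C]$. Let $f$ be the first item with $0<y_f<u_f$, and put $X=\{j>f:y_j>0\}$. If there is no such item, put $f=m+1$, $\ell_f=y_f=0$, and $X=\emptyset$. We enumerate $f$.

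\emph{Items after $f$.} Each $j\in X$ has $y_j=\ell_j>0$, since otherwise it could transfer mass to $f$. Define
\[
 \Gamma(j)=\{i:f<i<j,\ 0<\ell_i\le\ell_j\}.
\]
If $i<j$ both lie in $X$, then $i\in\Gamma(j)$. Otherwise $u_i-y_i\ge\ell_i>y_j$, and $i$ could absorb all of $j$. We claim that every $j\in X$ satisfies
\begin{equation}\label{eq:chain}
 \sum_{i\in\Gamma(j)}\ell_i<\ell_j\le C.
\end{equation}
For $i\in\Gamma(j)$, put $b_i=2\ell_i$ if $y_i=0$, and $b_i=\ell_i$ if $y_i=\ell_i$. Because $u_i\ge2\ell_i$, item $i$ can receive any additional mass in $[b_i/2,b_i]$. If the first inequality in~\eqref{eq:chain} failed, then~\eqref{eq:fill} would give a subset of $\Gamma(j)$ whose $b_i$ have total $b\in[\ell_j,2\ell_j]$. Emptying $j$ and giving $b_i\ell_j/b$ to each member of this subset would be a transfer. This proves the claim.

A \emph{chain} is a sequence of items after $f$ that satisfy~\eqref{eq:chain}, each lying in the set $\Gamma$ of its successor. This notion does not depend on $y$ or $C'$, and $X$ is a chain. Let $N_t(j)$ count the chains of length $t$ that end at an item $j$ satisfying~\eqref{eq:chain}. Then $N_1(j)=1\le\ell_j/\lambda$, and by induction
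\[
 N_{t+1}(j)\le\sum_{i\in\Gamma(j)}\frac{\ell_i}\lambda\le\frac{\ell_j}\lambda.
\]
Including the empty chain, there are at most $1+m^2C/\lambda$ chains. We enumerate them by depth-first search.

\emph{Items before $f$.} Each $i<f$ has $y_i\in\{0,u_i\}$. Put
\[
 R_i=C'-\ell_f-\sum_{j\in X}\ell_j-\sum_{h<i}y_h.
\]
If $y_i=u_i$, then $R_i\ge u_i$. We claim that $R_i<u_i/2$ if $y_i=0$. In that case $R_i$ is the sum of the following pieces: the unused capacity, the excess $y_f-\ell_f$, and the masses $y_h$ for $i<h<f$. Each piece can be released entirely, or in any amount up to half its size. Suppose that $R_i\ge u_i/2$. If some piece exceeds $u_i$, release $u_i/2$ from it. Otherwise use~\eqref{eq:fill} to release whole pieces with total in $[u_i/2,u_i]$. Item $i$ can receive the released mass, which gives a transfer and proves the claim.

The positive divisible items form an initial segment of the divisible items, again because no transfer exists. We enumerate this segment. We also enumerate the number $\widetilde C\in\{C,C-\lambda,C-2\lambda,\ldots\}$ with $C'\le\widetilde C<C'+\lambda$, for which there are at most $1+\omega/\lambda$ choices. Let $\widetilde R_i$ be $R_i$ with $\widetilde C$ in place of $C'$. A lumpy item $i<f$ has $\lambda\le u_i/2$, so it is positive exactly when $\widetilde R_i\ge u_i$. A single scan now recovers $y_1,\ldots,y_{f-1}$, and with them the support.
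\end{proof}

For larger $\alpha$, we can still exchange sufficiently large groups of items of similar size.

\begin{lemma}[Supports for $\alpha<1$]\label{lem:quasi}
Fix $\alpha<1$. For each regular instance from Lemma~\ref{lem:scale}, one can list $n^{O(1+\log\Delta)}$ sets, in polynomial time per set, that include the canonical support.
\end{lemma}

\begin{proof}
The upper bounds of lumpy items have the form $1/v_i$. Split these items into at most $1+\log_2\Delta$ classes, each with upper bounds in some interval $[U,2U)$. Put $p=\lceil2/(\alpha(1-\alpha))\rceil$.

Suppose that, within one class, $2p$ zero items all precede $p$ positive items. The mass $x$ of the latter satisfies $2U/(1-\alpha)\le x\le2pU$. Take a minimal subset of the former whose upper bounds have total $b\ge x$. Then $b\le x+2U\le x+(1-\alpha)b$, so $\alpha\le x/b\le1$. Emptying the $p$ positive items and giving $u_ix/b$ to each member of the subset is a transfer, a contradiction.

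Within each class, the support is therefore an initial segment with fewer than $2p$ deletions and fewer than $p$ insertions. This leaves $n^{O(1)}$ choices per class. The positive divisible items again form an initial segment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
To decide whether $\OPT\ge H$, solve the regular instances from Lemma~\ref{lem:scale} and apply (i) and (ii) with $\xi=0$. For (a), use Lemma~\ref{lem:few} with $\omega=0$ and $\lambda=\alpha/\max_iv_i$, so that $C/\lambda\le Kn\Delta/\alpha$. For (b), use Lemma~\ref{lem:quasi}.

Let $R_0=\max_ir_iv_i/(1+v_i)$ be the best singleton revenue. Then $R_0\le\OPT\le nR_0$. Bisect this interval, retaining a vector whose revenue is at least the lower endpoint. The optimal revenue on any support is the value of a linear program of polynomial size, so distinct such revenues differ by at least $2^{-L^{O(1)}}$. After $L^{O(1)}$ steps the retained vector therefore has an optimal support. Solving the linear program for that support gives an optimal vector, and hence an optimal policy.
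\end{proof}

\section{Faster approximation with exact feasibility}\label{sec:fptas}

By Lemma~\ref{lem:scale}, a slight overflow of the knapsack can be repaired at a slight cost in revenue. We may therefore round masses. For $\alpha\le1/2$ we round only the small items and treat the others by Lemma~\ref{lem:few}.

\begin{lemma}[Knapsack with overflow]\label{lem:overflow}
Given a knapsack instance and an integer $t\ge1$, one can find a solution with at least the optimal value and with mass at most $(1+t^{-2})C$. The time is $t^2$ times a polynomial in the input length and $\log t$. For regular instances with fixed $\alpha\le1/2$, the factor $t^2$ can be replaced by $t$.
\end{lemma}

\begin{proof}
In the canonical solution, all positive items after the first item with $0<y_i<u_i$ are at their lower bounds. Hence at most one item lies outside $\{0,\ell_i,u_i\}$. We try committing each lumpy item, or none, and keep the best result. We may thus assume that some optimal solution $y^*$ has $y_i^*\in\{0,\ell_i,u_i\}$ for all lumpy items. The case $C=0$ is trivial.

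Let $S$ be a set of lumpy items whose mass in $y^*$ is at most $\omega\le C$, and put $\gamma=C/(mt^2)$. For each integer $a\in[0,\omega/\gamma]$, define
\[
 T(a)=\max\Bigl\{\sum_{i\in S}c_iy_i:\ y_i\in\{0,\ell_i,u_i\},\ \sum_{i\in S}\lfloor y_i/\gamma\rfloor\le a\Bigr\}.
\]
The usual dynamic program computes this table in $O(m(1+\omega/\gamma))$ operations. Let $V(x)$ be the optimum for the items outside $S$ at capacity $x$. We maximize
\begin{equation}\label{eq:combine}
 T(a)+V(C-a\gamma).
\end{equation}
The choice $a=\sum_{i\in S}\lfloor y_i^*/\gamma\rfloor$ shows that the maximum is at least the optimal value. Every corresponding solution has mass at most $C+m\gamma=(1+t^{-2})C$.

For the first time bound, let $S$ contain all lumpy items and put $\omega=C$. The table has $O(mt^2)$ entries, and each value of $V$ is computed greedily.

For the second, put $\lambda=C/t$, $S=\{i:0<\ell_i<\lambda\}$, and $\omega=\min\{C,m\lambda/\alpha\}$. The table has $O(m^2t)$ entries. Applied to the items outside $S$, Lemma~\ref{lem:few} lists $t\,m^{O(1)}$ sets $A$ such that $V=\max_AV_A$ on $[C-\omega,C]$. On a linear piece of $V_A$ with slope $c$, maximizing $T(a)+V_A(C-a\gamma)$ amounts to maximizing $T(a)-c\gamma a$ over an interval of indices. Build a range-maximum tree for each of the at most $m+1$ slopes. Each piece then costs $O(\log(2mt))$ operations, and~\eqref{eq:combine} is maximized within the stated time.
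\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
Put $t=\lceil\sqrt{3/\varepsilon}\,\rceil$ and $\xi=t^{-2}$. Given $H$, apply Lemma~\ref{lem:overflow} to the instances from Lemma~\ref{lem:scale}, using the regular ones for the second time bound. If no target is reached, then $\OPT<H$. Otherwise we obtain a feasible vector with revenue at least $H/(1+2\xi)$.

Start with the best singleton and bisect $[R_0,nR_0]$ until its length is at most $\xi R_0$. This takes $O(\log(2n/\varepsilon))$ tests and gives revenue at least
\[
 \frac{\OPT}{(1+\xi)(1+2\xi)}\ge(1-3\xi)\OPT\ge(1-\varepsilon)\OPT.\qedhere
\]
\end{proof}

Above one half, any further gain in the exponent would carry over to multiple-choice subset sum, where the textbook dynamic program is linear in the target.

\begin{proposition}[Transfer of the accuracy exponent]\label{prop:transfer}
Fix $\alpha>1/2$ and $K\ge2$, and suppose that an approximation scheme runs in time $\varepsilon^{-c}(L+\log(1/\varepsilon))^{O(1)}$. Given $k$ nonempty sets of integers in $[0,T]$, of total size $m$, one can then decide in time $2^{O(k)}T^c(m+\log T)^{O(1)}$ whether the positive integer $T$ is a sum of one element from each set.
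\end{proposition}

\begin{proof}
Subtract $T$ from the elements of the first set, and divide all numbers by $T$. Then $\mu=0$ for a yes-instance and $\mu\ge1/T$ otherwise. By Lemma~\ref{lem:gadget}, accuracy $\varepsilon=2^{-O(k)}/T$ separates the two cases.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a fixed display limit $K\ge2$, and assuming $\FPT\ne\Wone$, a factor of two is exactly the disparity in market shares that permits pseudo-polynomial optimization. For fixed $1/2<\alpha<1$, the problem is quasi-polynomial in $n$ and $M$, with an exponent that is optimal under SH. No fixed balance level removes NP-hardness for binary data.

We have not proved that the accuracy exponents $1$ and $1/2$ in Theorem~\ref{thm:fptas} are optimal, since Proposition~\ref{prop:transfer} is only a reduction. Determining them, and the best exponent of $\Delta$ in Theorem~\ref{thm:exact}(a), remains open.

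\appendix
\section{Hardness at every balance level}\label{app:np}

Membership in NP was noted in Section~\ref{sec:model}. Both reductions hold the selected products at the bottom of the balance band. In both, $w_0$ is the coordinate of the ceiling anchor, and $Z_*$ is the contribution of \emph{all} anchors to $Z$. By~\eqref{eq:linear}, we must decide whether some feasible $w$ has $P\ge H$.

\begin{proof}[Proof of Theorem~\ref{thm:np}(a)]
Take a Partition instance with positive integers $b_1,\ldots,b_k$, and let $A_j=\{\pm b_j/\max_ib_i\}$. It is a yes-instance exactly when $\mu=0$. Put
\[
 B=\lceil12/\alpha\rceil,\quad s_j=B^{-j}\ \ (j\in[k]),\quad s_0=1-\sum_{j=1}^ks_j\ge\frac12,\quad\eta=\frac{\alpha s_k}{8k(k+1)},\quad G=4(k+1).
\]
Create $K-1$ floor anchors with $v=1$ and a ceiling anchor with $1/v=\alpha s_0$. Group $j\in[k]$ has a product with $1/v=s_j+\eta a$ for each $a\in A_j$. Define $W_j$ and $E$ as in Lemma~\ref{lem:gadget}, and set
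\begin{align*}
 P&=(k+1)Z+GZ_*-\sum_{j=1}^k(k+1-j)s_jW_j,\\
 H&=(k+1)K+G(K-1+s_0)-\sum_{j=1}^k(k+1-j)s_j.
\end{align*}
The revenues are positive because $H>k$. With $D=K-1+s_0-Z_*$ and $X_j=s_j(W_j-1)$,
\begin{equation}\label{eq:np}
 H-P=(k+1)(K-Z)+GD+\sum_{j=1}^k(k+1-j)X_j,\qquad K-Z=D-\sum_{j=1}^kX_j-\eta E.
\end{equation}
Given a zero-sum choice, set $w_0=1/\alpha$, and set $w=1$ on the floor anchors and the chosen products. This is feasible and has $P=H$.

Conversely, let $w$ be feasible with $P\ge H$. If no floor anchor were active, we would have $D\ge1/2$ and $H-P\ge G/2-k>0$. Hence $w_i\le1/\alpha$ for all $i$, and $D\ge s_0(1-\alpha w_0)\ge0$. Every active product has $w_i\ge\alpha w_0\ge1-2D$. Thus $X_i\ge-2s_iD$ whenever group $i$ has an active product.

Suppose that $j$ is the first group without an active product. In~\eqref{eq:np}, lower the coefficient of $K-Z$ to $k+2-j$ and substitute the second identity. This gives
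\[
 H-P\ge GD+\sum_{i=1}^k(j-1-i)X_i-(k+1)\eta|E|.
\]
The terms with $i<j$ total at least $-2kD$, and the term with $i=j$ equals $s_j$. Since $X_i\le2s_i/\alpha$, the terms with $i>j$ total at least
\[
 -\frac{2s_j}\alpha\sum_{d\ge1}(d+1)B^{-d}\ge-\frac{6s_j}{\alpha B}\ge-\frac{s_j}2.
\]
Finally, $|E|\le2k/\alpha$ gives $(k+1)\eta|E|\le s_k/4$. Hence $H-P>0$, a contradiction.

Every group therefore has an active product, and $H-P\ge(k+1)(K-Z)+(G-2k)D$. It follows that $Z=K$ and $D=0$. Now all active products have $w_i\ge1$, and~\eqref{eq:np} forces $W_j=1$ for all $j$ and $E=0$. Each group has exactly one active product, and these form a zero-sum choice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}(b)]
Subset Sum with nonnegative rational weights and target is NP-complete even when all heights are polynomially bounded~\cite[Corollary~2]{Wojtczak}. After scaling and deleting weights above the target, we may assume that the target is $1/2$ and that the weights are $a_1,\ldots,a_m\in[0,1/2]$. Padding with zero weights keeps the heights polynomial in $m$.

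Put $a_{m+1}=\cdots=a_{2m}=0$, $K=m+1$, and $G=2m+1$. Create a floor anchor with $v=1$, a ceiling anchor with $v=2/\alpha$, and $2m$ ordinary products with $1/v_i=1-a_i$. Then $\Delta=2/\alpha$. Let $W$ be the sum of $w$ over the ordinary products, and set
\[
 P=3Z+GZ_*-W,\qquad H=3K+\tfrac32G-m.
\]
The revenues are positive and $M\le n^{O(1)}$. With $D=3/2-Z_*$,
\[
 H-P=3(K-Z)+GD+W-m.
\]
Given a subset of weight $1/2$, extend it by zero weights to exactly $m$ products. Set $w=1$ on these and on the floor anchor, and set $w_0=1/\alpha$. This is feasible and has $P=H$.

Conversely, let $w$ be feasible with $P\ge H$. The floor anchor is active, since otherwise $D\ge1/2$ and $H-P\ge G/2-m>0$. Hence $D\ge(1-\alpha w_0)/2\ge0$, and every active product has $w_i\ge1-2D$. If $p$ ordinary products are active, then $W\ge\min\{p,m\}-2mD$.

If $p<m$, then $K-Z\ge m-p-1/2\ge(m-p)/2$, which gives $H-P>0$. So $p\ge m$ and $H-P\ge3(K-Z)+D$. This forces $Z=K$ and $D=0$, and then $W\le m$. Thus exactly $m$ ordinary products are active, each with $w_i=1$. The equation $Z=K$ says that their weights sum to $1/2$.
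\end{proof}

\end{document}
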